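# EXACT LARGE DEVIATIONS AND THE BEST LOCAL BAHADUR EFFICIENCY IN ESTIMATING THE MODE OF A UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

For every unimodal density on the line, the Bickel–Fan maximum likelihood estimator of the mode satisfies a large deviations principle with speed $n$ and an explicit rate function. The upper bound holds in finite samples, with universal constants. In the class of continuous unimodal densities with a unique mode, the Bahadur efficiency of this estimator tends to $1/2$ as the error threshold tends to zero. No estimator exceeds this limit locally uniformly around any density of the class, or pointwise outside a meagre set.

*Key words and phrases:* mode, unimodal density, large deviations principle, Bahadur efficiency, maximum likelihood.

## 1. Introduction

We observe independent real random variables $X_1,\dots,X_n$ with a common density $f$, and we wish to estimate the point $\theta$ at which $f$ is largest. The classical choice, due to Parzen [16], is the maximizer $\theta_n$ of a kernel density estimator with bandwidth $h_n\to0$. Under smoothness and bandwidth conditions, $\sqrt{nh_n^3}(\theta_n-\theta)$ is asymptotically normal (see Romano [18]). Moderate deviations are studied in [14].

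Mokkadem, Pelletier, and Worms [15] considered uniformly continuous densities with a unique maximum and a finite moment of some positive order. Under mild conditions on the kernel and the bandwidth, they proved that

$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}<0\qquad(\varepsilon>0),$$

and they pointed out that the speed $nh_n$ exceeds the speed $nh_n^3$ predicted by the normal limit. Weak convergence therefore does not tell how rare a large error is. This raises the question of how rare such an error can be made, and by which estimator.

The standard benchmark is Bahadur's bound [3], [4]: the error exponent of a consistent estimator is at most a Kullback–Leibler distance. In regular models, maximum likelihood attains the bound as $\varepsilon\to0$; see [3], [13], and, for general parameter spaces, [19]. On the class of [15] the bound is zero apart from trivial cases (Remark 3 below). We therefore consider unimodal densities, which [15] singles out as a special case. For them an exponential bound with *some* exponent is not hard to obtain. Our concern is the exact exponent and its optimality.

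Earlier optimality results for the mode concern rates of convergence. Minimax rates are given by Donoho and Liu [9] and by Arias-Castro, Qiao, and Zheng [2]. Paul and Kuchibhotla [17] construct confidence sets of nearly minimax width. Shoung and Zhang [20] obtain nearly optimal rates for unimodal least squares, and [5] gives limit laws under log-concavity. For estimating a centre of symmetry, [8] and [21] compare the error at each density with a Hellinger modulus, up to constant or logarithmic factors. None of these results identifies an error exponent.

We study the maximum likelihood estimator $\widehat\theta_n$ of Bickel and Fan [6], which has no tuning parameter. Let $\mathcal U_x$ denote the set of unimodal densities with mode $x$. For every unimodal $f$, we prove that $\widehat\theta_n$ satisfies a large deviations principle with speed $n$, whose rate function on the support of $f$ is

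$$J(x)=J_f(x)=-2\ln\sup_{g\in\mathcal U_x}\int\sqrt{fg}. \tag{1}$$

No smoothness, boundedness, or moment condition is needed. When $f''(\theta)<0$, we also obtain

$$\ln\mathbf P\{|\widehat\theta_n-\theta|\ge\varepsilon_n\}\sim-\frac9{1280}\,\frac{f''(\theta)^2}{f(\theta)}\,n\varepsilon_n^5\qquad\text{if }\varepsilon_n\to0,\quad \frac{n\varepsilon_n^5}{\ln n}\to\infty. \tag{2}$$

For continuous unimodal densities with a unique mode, the exponent of $\widehat\theta_n$ is asymptotic to one half of Bahadur's bound as $\varepsilon\to0$. We show that the missing half cannot be recovered on this class. An estimator which gains efficiency at one density loses at least as much at densities arbitrarily close to it.

## 2. Assumptions and main results

Precisely, $\mathcal U_x$ consists of the probability densities $g\colon\mathbf R\to[0,+\infty]$ that are nondecreasing on $(-\infty,x]$ and nonincreasing on $[x,+\infty)$. Such a density satisfies

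$$g(t)\le|t-x|^{-1}\qquad(t\ne x). \tag{3}$$

The likelihood is unbounded over unimodal densities, so the observation placed at the mode is left out. Following [6], set

$$L_j=\max_{g\in\mathcal U_{X_j}}\prod_{i\ne j}g(X_i),\qquad \widehat\theta_n=X_{\hat\jmath},\quad \hat\jmath\in\operatorname*{argmax}_{1\le j\le n}L_j.$$

The observations are almost surely distinct. Then $L_j$ is positive and finite, and it is attained by a bounded step function with jumps at the observations. Ties between the $L_j$ may be broken by any measurable rule.

We use the following conditions.

**(A1)** $f\in\mathcal U_\theta$ for some $\theta\in\mathbf R$.

**(A2)** $f(\theta)<\infty$, and $f(\theta)-f(\theta+t)\sim\kappa|t|^\beta$ as $t\to0$, for some $\kappa,\beta>0$.

Section 3 gives a closed formula for $J$. It also shows that $J$ is continuous, is monotone on each side of $\theta$, vanishes only at the modes of $f$, and tends to infinity at infinity.

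**Theorem 1.** *Under (A1), for all $n\ge3$ and $t\ge0$,*

$$\mathbf P\Big\{\sqrt{(n-2)J(\widehat\theta_n)}\ge\sqrt t+7\sqrt{\ln n}\Big\}\le e^{-t}.$$

**Theorem 2.** *Under (A1), $(\widehat\theta_n)$ satisfies the large deviations principle with speed $n$ and the good rate function equal to $J$ on the support of $f$ and to $+\infty$ elsewhere. In particular, if $\varepsilon>0$ and both points $\theta\pm\varepsilon$ are interior to the support, then*

$$\lim_{n\to\infty}\frac1n\ln\mathbf P\{|\widehat\theta_n-\theta|\ge\varepsilon\}=-\min\{J(\theta-\varepsilon),J(\theta+\varepsilon)\}.$$

Under (A2), let $\omega\in(0,1)$ solve $\beta\omega^{\beta+1}+(\beta+1)\omega^\beta=1$, and put

$$\Gamma=\frac{\kappa^2}{4f(\theta)}\int_{-\omega}^1(|t|^\beta-\omega^\beta)^2\,dt.$$

**Theorem 3.** *Suppose that (A1) and (A2) hold, that $\varepsilon_n\to0$, and that $n\varepsilon_n^{2\beta+1}/\ln n\to+\infty$. Then $(\widehat\theta_n-\theta)/\varepsilon_n$ satisfies the large deviations principle with speed $n\varepsilon_n^{2\beta+1}$ and rate function $t\mapsto\Gamma|t|^{2\beta+1}$.*

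For $\beta=2$ we have $\omega=1/2$ and the integral equals $9/80$, which gives (2).

We turn to optimality. Let $\mathcal C$ be the set of continuous unimodal densities $f\colon\mathbf R\to[0,\infty)$ with a unique maximum point $\theta_f$, equipped with the topology of uniform convergence. Write $D(g\|f)=\int g\ln(g/f)$. For any sequence of estimators $T=(T_n)$, define

$$R_T(f,\varepsilon)=\liminf_{n\to\infty}-\frac1n\ln\mathbf P_f\{|T_n-\theta_f|\ge\varepsilon\},$$

$$B(f,\varepsilon)=\inf\{D(g\|f)\colon g\in\mathcal C,\ |\theta_g-\theta_f|>\varepsilon\}.$$

Bahadur's bound states that $R_T\le B$ if $T$ is consistent on $\mathcal C$. The ratio $e_T=R_T/B$ is the Bahadur efficiency. We shall see that $0<B(g,\varepsilon)<\infty$ when $(g,\varepsilon)$ is close to $(f,0)$. Put

$$e_T^+(f)=\limsup_{\varepsilon\to0}e_T(f,\varepsilon),\qquad e_T^-(f)=\liminf_{\mathcal C\ni g\to f,\ \varepsilon\to0}e_T(g,\varepsilon).$$

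Thus $e_T^-\le e_T^+$, and $e_T^-$ is a locally uniform criterion in the spirit of Hájek [11].

**Theorem 4.**

(i) *For every $f\in\mathcal C$, we have $e_{\widehat\theta}(g,\varepsilon)\to1/2$ as $g\to f$ in $\mathcal C$ and $\varepsilon\to0$.*

(ii) *For every $T$ and every $f\in\mathcal C$,*

$$e_T^-(f)\le\max\{1-e_T^+(f),\,0\}.$$

*In particular $e_T^-(f)\le1/2$, and equality forces $e_T(f,\varepsilon)\to1/2$ as $\varepsilon\to0$.*

(iii) *The space $\mathcal C$ is a Baire space. For every $T$, the set of $f\in\mathcal C$ such that $\liminf_{\varepsilon\to0}e_T(f,\varepsilon)>1/2$ is meagre.*

**Remarks.**

1. By Theorem 4, no estimator satisfies Theorem 1 with $\sqrt t$ multiplied by a constant smaller than $1$. The optimality in Theorem 4 concerns small $\varepsilon$ and the class $\mathcal C$. We do not claim that $J$ is the best exponent at each fixed $\varepsilon$, or within smaller smoothness classes.

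2. Under (A1) and (A2), Theorem 1 with $t=2\ln n$ and formula (9) below give $\widehat\theta_n-\theta=O((\ln n/n)^{1/(2\beta+1)})$ almost surely. Up to the logarithm, this is the minimax rate of [2].

3. Some restriction on the shape is needed for speed $n$. Let $f$ belong to the class of [15], and suppose $f(x)>0$ for some $x$ with $|x-\theta|>\varepsilon$. Let $g$ be proportional to the maximum of $f$ and a tent function of height $2f(\theta)$ centred at $x$. Then $g$ belongs to the same class and has mode $x$, and $D(g\|f)\to0$ as the tent narrows. Hence every estimator that is consistent on that class, including the kernel estimator, has $R_T(f,\varepsilon)=0$.

4. The normal limit of the kernel estimator is compatible with speed $n$. Let $r_n\to0$, and let $\widetilde\theta_n$ be the point of $[\widehat\theta_n-r_n,\widehat\theta_n+r_n]$ nearest to $\theta_n$. Theorem 2 holds for $\widetilde\theta_n$, since $|\widetilde\theta_n-\widehat\theta_n|\le r_n$. Suppose also that $f''(\theta)<0$, that $\sqrt{nh_n^3}(\theta_n-\theta)$ converges in law, and that $(nh_n^3)^{-1/2}+(\ln n/n)^{1/5}=o(r_n)$. Then $\mathbf P\{\widetilde\theta_n=\theta_n\}\to1$ by Remark 2.

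## 3. Properties of the function $J$

Assume (A1), and fix $x>\theta$. The case $x<\theta$ follows by reflection. We flatten $f$ over an interval ending at $x$. This is the usual isotonic projection (compare [6], [7]), applied here to a power of $f$.

Let $p\in[1/2,1)$. The function

$$c\mapsto\int_{-\infty}^\theta(f^p-c^p)_++\int_\theta^x(f^p-c^p)$$

is finite, continuous, and strictly decreasing on $(0,\infty)$. It is positive near $0$ and tends to $-\infty$. Let $c$ be its zero. Then $f(x)\le c\le f(\theta)$. Put $a=\inf\{t\colon f(t)\ge c\}$. After changing the single value $f(a)$ if necessary, we have $f\ge c$ on $[a,\theta]$, and

$$\int_a^x(f^p-c^p)=0.$$

Unless it vanishes almost everywhere, the integrand is nonnegative before some $b\in(a,x)$ and nonpositive after it. Let $w\ge0$ be nondecreasing and integrable on $(a,x)$. Integrating $(w-w(b))(f^p-c^p)\le0$ gives

$$\int_a^xw\,(f/c)^p\le\int_a^xw. \tag{4}$$

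Let $f_*$ equal $c$ on $[a,x]$ and $f$ elsewhere, and set

$$Z=\int f_*=\int f^pf_*^{1-p},\qquad g_*=\frac{f_*}Z,\qquad q=\frac{f^pf_*^{1-p}}Z. \tag{5}$$

Then $g_*$ is bounded and belongs to $\mathcal U_y$ for every $y\in[a,x]$. Moreover, $q\in\mathcal U_\theta$, and $q=g_*$ outside $[a,x]$. With $\lambda=(1-p)/p$, we have

$$\frac fq=Z\Big(\frac q{g_*}\Big)^\lambda\ \text{ a.e. on }\{f>0\},\qquad Z\le e^{-\lambda J(x)}. \tag{6}$$

The identity is immediate. The inequality follows from Jensen's inequality:

$$Z^p=\int f\,(g_*/f)^{1-p}\le\Big(\int\sqrt{fg_*}\Big)^{2(1-p)}\le e^{-(1-p)J(x)}.$$

**A closed formula.** Take $p=1/2$. If $g\in\mathcal U_y$ with $y\ge x$, then (4) and the Cauchy–Schwarz inequality give

$$\int\sqrt{fg}\le\int\sqrt{f_*g}\le\sqrt Z,$$

with equality for $g=g_*$. Hence $J$ is nondecreasing on $[\theta,\infty)$, and

$$J(x)=-\ln Z=-\ln(1-V),\qquad V=\int_a^x(\sqrt f-\sqrt c)^2. \tag{7}$$

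In particular, $J(x)=0$ exactly when $f$ agrees almost everywhere with an element of $\mathcal U_x$. As an example, the standard exponential density has $J(x)=-\ln[4x^{-1}(1-e^{-x/2})^2+e^{-x}]$ for $x>0$.

Let $d_x(\cdot)$ denote the $L^2$ distance to the cone of nonnegative square integrable functions that are unimodal about $x$. Directly from (1),

$$J(x)=-\ln\big(1-d_x(\sqrt f)^2\big). \tag{8}$$

**Continuity and growth.** Translating $g$ in (1) shows that, for two unimodal densities $f$ and $f_1$,

$$\big|e^{-J_f(x)/2}-e^{-J_{f_1}(y)/2}\big|\le\big\|\sqrt{f(\cdot+x)}-\sqrt{f_1(\cdot+y)}\big\|_2.$$

So $J_f(x)$ is jointly continuous in $x$ and in $f\in L^1$. By (3), for $|x|>r>0$,

$$e^{-J(x)/2}\le\Big(\frac{2r}{|x|-r}\Big)^{1/2}+\Big(\int_{|t|>r}f\Big)^{1/2}.$$

Therefore $J(x)\to\infty$ as $|x|\to\infty$.

**Behaviour under (A2).** Let $x=\theta+\varepsilon$, $p=1/2$, and $\Delta=\kappa\varepsilon^\beta/(2\sqrt{f(\theta)})$. Write

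$$\sqrt{f(\theta+\varepsilon t)}=\sqrt{f(\theta)}-\Delta\zeta_\varepsilon(t),\qquad\sqrt c=\sqrt{f(\theta)}-\Delta l_\varepsilon.$$

As $\varepsilon\to0$, we have $\zeta_\varepsilon(t)\to|t|^\beta$ uniformly on $[-2,2]$. Since $0\le l_\varepsilon\le\zeta_\varepsilon(1)$, we have $a\ge\theta-2\varepsilon$ for small $\varepsilon$. The equation for $c$ becomes

$$\int_{-2}^0(l_\varepsilon-\zeta_\varepsilon)_++\int_0^1(l_\varepsilon-\zeta_\varepsilon)=0.$$

The limiting equation has the unique root $\omega^\beta$. Thus $l_\varepsilon\to\omega^\beta$ and $(\theta-a)/\varepsilon\to\omega$. Formula (7) and reflection give

$$J(\theta\pm\varepsilon)\sim\Gamma\varepsilon^{2\beta+1}. \tag{9}$$

## 4. Proofs

Theorems 1–3 rest on two finite-sample inequalities. The first compares the fitted density with a competitor whose mode is correct. The second produces a wrong mode by placing two observations very close together. They are proved in Sections 4.1 and 4.2, and both have mirror images for $x<\theta$.

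**Lemma 1.** *Under (A1), for $n\ge3$, $x>\theta$, and $\lambda\in(0,1)$,*

$$\mathbf P\{\widehat\theta_n\ge x\}\le en^5\exp\Big(-\lambda(n-2)J(x)+\frac{15\lambda}{1-\lambda}\ln n\Big).$$

**Lemma 2.** *Assume (A1). Let $x>\theta$ satisfy $f(x)>0$, let $a,c$ correspond to $p=1/2$, and put $\sigma=\sqrt{f(x)/c}$. Divide $[a,x]$ into $N\ge1$ cells of equal length. Let $V_N$ be the squared $L^2[a,x]$ distance between $\sqrt f$ and the step function of its cell averages. Then, for $n\ge4$ and $0<\delta\le x-\theta$,*

$$\ln\mathbf P\{x-\delta\le\widehat\theta_n\le x\}\ge-nJ(x)-\frac{2ne^{J(x)}V_N}\sigma+\ln\big(\sigma\delta^2f(x)^2\big)-56N\ln n.$$

Theorem 4 needs two further lemmas, proved in Sections 4.3 and 4.4. For $f\in\mathcal C$ and $\varepsilon>0$, put

$$H(f,\varepsilon)=\min\{J_f(\theta_f-\varepsilon),J_f(\theta_f+\varepsilon)\}>0.$$

In both lemmas, $f_\nu\to f$ in $\mathcal C$ and $0<\varepsilon_\nu\to0$.

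**Lemma 3.** *We have $B(f_\nu,\varepsilon_\nu)\ge(2+o(1))H(f_\nu,\varepsilon_\nu)$.*

**Lemma 4.** *Let $t\in(0,1)$. For large $\nu$ there exist $g_\nu\in\mathcal C$, $\gamma_\nu>0$, and densities $q_\nu$ such that*

$$g_\nu\to f,\qquad\gamma_\nu\to0,\qquad|\theta_{g_\nu}-\theta_{f_\nu}|=\varepsilon_\nu+\gamma_\nu,$$

$$D(g_\nu\|f_\nu)\sim\frac2tH(f_\nu,\varepsilon_\nu),\qquad D(q_\nu\|f_\nu)\sim2tH(f_\nu,\varepsilon_\nu),\qquad D(q_\nu\|g_\nu)\sim2(1-t)H(g_\nu,\gamma_\nu).$$

*Each of $f_\nu,g_\nu,q_\nu$ is bounded by a constant multiple of each of the others.*

**Proof of Theorem 1.** Define $l$ by $\sqrt{(n-2)l}=\sqrt t+7\sqrt{\ln n}$. The set $\{J\ge l\}$ consists of two closed half-lines, and $J=l$ at their endpoints. Apply Lemma 1 to each half-line, with $1-\lambda=\sqrt{15\ln n/((n-2)l)}$. This gives

$$\mathbf P\{J(\widehat\theta_n)\ge l\}\le2en^5\exp\Big(-\big(\sqrt{(n-2)l}-\sqrt{15\ln n}\big)^2\Big)\le2en^5e^{-t-9\ln n}\le e^{-t}.\qquad\square$$

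**Proof of Theorem 2.** The estimator lies almost surely in the support of $f$, which is a closed interval. So Theorem 1 gives the upper bound for closed sets. The level sets of the rate function are compact by Section 3.

Since $J$ is continuous, it suffices to prove the lower bound for neighbourhoods of points $x\ne\theta$ interior to the support. Take, say, $x>\theta$. Apply Lemma 2 with a small fixed $\delta$, divide by $n$, and let $n\to\infty$. Then let $N\to\infty$. We have $V_N\to0$ because $\sqrt f\in L^2$. The last assertion of the theorem follows from the continuity and monotonicity of $J$. $\square$

**Proof of Theorem 3.** The upper bound follows from Theorem 1 and (9).

For the lower bound, fix $t>\eta>0$. Apply Lemma 2 with $x=\theta+t\varepsilon_n$, $\delta=\eta\varepsilon_n$, and fixed $N$. Then $\sigma\to1$ and $J(x)\to0$. The last two terms in the lemma are $O(\ln n)=o(n\varepsilon_n^{2\beta+1})$. Since $\sqrt f$ is unimodal and is at least $\sqrt{f(x)}$ on $[a,x]$,

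$$V_N\le\frac{4(x-a)}N\big(\sqrt{f(\theta)}-\sqrt{f(x)}\big)^2\le\frac{C\varepsilon_n^{2\beta+1}}N$$

for large $n$, where $C$ does not depend on $N$. Divide by $n\varepsilon_n^{2\beta+1}$, use (9), and let first $n$ and then $N$ tend to infinity. Negative $t$ is treated by reflection, and $t=0$ by continuity. $\square$

**Proof of Theorem 4.** (i) Lemma 4 gives $B(f_\nu,\varepsilon_\nu)\le(2/t+o(1))H(f_\nu,\varepsilon_\nu)$ for every $t\in(0,1)$. Together with Lemma 3, this shows that

$$B(g,\varepsilon)\sim2H(g,\varepsilon)\qquad\text{as }g\to f\text{ in }\mathcal C,\ \varepsilon\to0. \tag{10}$$

When $(g,\varepsilon)$ is close to $(f,0)$, both points $\theta_g\pm\varepsilon$ are interior to the support of $g$. Theorem 2 then gives $R_{\widehat\theta}(g,\varepsilon)=H(g,\varepsilon)$, and (i) follows.

(ii) We use the classical change of measure of Bahadur [3] and Hoeffding [12]. Suppose that $|\theta_f-\theta_g|\ge\varepsilon+\gamma$. Then, for any density $q$,

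$$R_T(f,\varepsilon)\le D(q\|f)\qquad\text{or}\qquad R_T(g,\gamma)\le D(q\|g). \tag{11}$$

Indeed, we may suppose that both divergences are finite. The two error events cover the sample space, so one of them, say the first, has $\mathbf P_q$-probability at least $1/2$ for infinitely many $n$. Fix $\eta>0$. By the law of large numbers, its $\mathbf P_f$-probability is at least $\frac14\exp(-n(D(q\|f)+\eta))$ for all large such $n$.

Now let $t\in(0,1)$ satisfy $t<e_T^+(f)$. Choose $\varepsilon_\nu\to0$ with $e_T(f,\varepsilon_\nu)\to e_T^+(f)$, and apply Lemma 4 with $f_\nu=f$. By (10), $D(q_\nu\|f)\sim tB(f,\varepsilon_\nu)$. So the first alternative in (11) fails for large $\nu$, and therefore

$$R_T(g_\nu,\gamma_\nu)\le D(q_\nu\|g_\nu)\sim(1-t)B(g_\nu,\gamma_\nu).$$

Thus $e_T^-(f)\le1-t$, which proves (ii) when $e_T^+(f)>0$. If $e_T^+(f)=0$, then $e_T^-(f)=0$.

(iii) On densities, uniform convergence implies $L^1$ convergence, by Scheffé's lemma. The continuous unimodal densities form a complete metric space for $\|\cdot\|_\infty+\|\cdot\|_1$. Those whose modal interval has length at least $1/k$ form a closed subset. Hence $\mathcal C$ is a $G_\delta$ subset of a complete metric space, and so it is a Baire space.

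By (10), the set in (iii) is contained in $\bigcup_{k\ge1}E_k$, where

$$E_k=\{f\in\mathcal C\colon R_T(f,\varepsilon)\ge(1+1/k)H(f,\varepsilon)\text{ for all }\varepsilon\in(0,1/k)\}.$$

Suppose that $E_k$ is dense in a nonempty open set $O$, and take $f\in O$. Lemma 4 with $f_\nu=f$ and $t=1/2$ provides $g\in O$, numbers $\varepsilon,\gamma<1/k$ with $|\theta_f-\theta_g|=\varepsilon+\gamma$, and a density $q$ such that

$$D(q\|f)<(1+1/k)H(f,\varepsilon),\qquad D(q\|g)<(1+1/k)H(g,\gamma).$$

Replace $q$ by its normalized restriction to a large compact subinterval of $\{f>0\}=\{g>0\}$. By dominated convergence, both inequalities remain true. They now persist under small perturbations of $f$, $g$, and $\varepsilon$, because $H$ is continuous and $f,g$ are bounded away from zero on the support of $q$.

Choose $f_1,g_1\in E_k$ close to $f,g$, and replace $\varepsilon$ by $|\theta_{f_1}-\theta_{g_1}|-\gamma$. Both alternatives in (11) then fail, a contradiction. So each $E_k$ is nowhere dense. $\square$

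### 4.1. Proof of Lemma 1

We need two auxiliary results, which also serve for Lemma 2. The first moves the mode of a fitted density $g$ by replacing its central part.

**Lemma 5.** *Let $I$ be a compact interval of positive length, and let $z,\xi\in I$. Let $g\in\mathcal U_z$ be bounded, let $v\in\mathcal U_\xi$, and let $\bar v$ and $\pi$ be densities, with $\bar v$ bounded. Suppose that $v$ and $\bar v$ are positive on $I$, that $v=\bar v=\pi$ outside $I$, and that*

$$\int_Ig\pi/\bar v\le\int_Ig.$$

*Then there exist $\tilde g\in\mathcal U_\xi$ and $u\colon\mathbf R\to[0,\infty)$ such that*

$$\int u\pi\le1,\qquad g\,v=u\,\tilde g\,\bar v\quad\text{on }\mathbf R\setminus\{\xi\}.$$

*The function $u$ is nondecreasing to the left of $I$, nonincreasing to the right of $I$, and proportional to $g/\bar v$ on $I$.*

The second bounds the likelihood ratio that can be gained by piecewise monotone factors.

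**Lemma 6.** *Let $n\ge3$ and $1\le m<n$, and let $Y_1,\dots,Y_m$ be independent with density $\pi$. Fix a partition of $\mathbf R$ into $N$ intervals and a direction of monotonicity on each. Let $M$ be the supremum of $\prod_iu(Y_i)$ over all $u\ge0$ that have these monotonicities and satisfy $\int u\pi\le1$. Then, for $\lambda\in(0,1)$,*

$$\mathbf EM^\lambda\le n^{N-1}\exp\Big(\frac{5N\lambda}{1-\lambda}\ln n\Big).$$

To prove Lemma 1, use (5) with $p=1/(1+\lambda)$. Almost surely the observations are distinct, differ from $\theta$, and lie in $\{f>0\}$. Suppose that $\widehat\theta_n=X_j=y\ge x$, and let $g\in\mathcal U_y$ attain $L_j$.

Apply Lemma 5 with

$$I=[a,y],\qquad\xi=\theta,\qquad v=\pi=q,\qquad\bar v=g_*.$$

Its integral hypothesis follows from (4), since $q/g_*$ equals $(f/c)^p$ on $[a,x]$ and $1$ on $(x,y]$. On $I$, the function $g$ is nondecreasing and $g_*$ is nonincreasing. Hence $u$ is nondecreasing on $(-\infty,a)$ and on $[a,y]$, and nonincreasing on $(y,\infty)$.

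Choose $k\ne j$ to maximize $\tilde g(X_i)$ over $i\ne j$. Let $U$ be the uniform density on the closed interval with endpoints $X_k$ and $y$. The function

$$\Big(1-\frac1n\Big)\min\{\tilde g,\tilde g(X_k)\}+\frac1nU$$

is unimodal about $X_k$ and has integral at most $1$. By (3), $U(y)\ge g(X_k)$. Therefore

$$g(X_k)\prod_{i\ne j,k}g(X_i)=L_j\ge L_k\ge\frac{g(X_k)}{en}\prod_{i\ne j,k}\tilde g(X_i).$$

Since $L_j>0$ and $gq=u\tilde gg_*$, it follows that

$$\Pi_{jk}:=\prod_{i\ne j,k}\frac{q(X_i)}{g_*(X_i)}\le en\prod_{i\ne j,k}u(X_i)\le en\,M_{jk}. \tag{12}$$

Here $M_{jk}$ is the statistic of Lemma 6 for the points $(X_i)_{i\ne j,k}$, the density $q$, and the three intervals determined by $a$ and $X_j$.

Now fix a pair $(j,k)$, and condition on $X_j\ge x$ and on $X_k$. By (6), changing the density of the other $n-2$ observations from $f$ to $q$ shows that (12) has conditional probability

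$$Z^{n-2}\,\mathbf E_q\big[\Pi_{jk}^\lambda\,\mathbf 1\{\Pi_{jk}\le enM_{jk}\}\big]\le e^{-\lambda(n-2)J(x)}\,en\,\mathbf E_qM_{jk}^\lambda.$$

Apply Lemma 6 with $N=3$, and sum over the fewer than $n^2$ pairs $(j,k)$. This proves Lemma 1. $\square$

#### 4.1.1. Proof of Lemma 5

On each of the two components of $\mathbf R\setminus I$, let $b\in(0,+\infty]$ denote the value of $v$ at the adjacent endpoint of $I$. Define

$$(w,u_0)=(v,\ g/\bar v)\ \text{ on }I,\qquad(w,u_0)=\big(\min\{g,b\},\ \max\{g/b,1\}\big)\ \text{ outside }I.$$

Then $w$ is unimodal about $\xi$, the function $u_0$ has the required monotonicities, and $gv=u_0w\bar v$ away from $\xi$.

Outside $I$ we have $\pi=v\le b$, so

$$(u_0-1)\pi\le(g-b)_+=g-w.$$

On $I$ we have $\int_Iu_0\pi\le\int_Ig$ and $\int_I\pi=\int_Iv=\int_Iw$. Put $\mu=\int w>0$. Adding the two parts gives $\int u_0\pi\le2-\mu$. Take $\tilde g=w/\mu$ and $u=\mu u_0$. Then $\int u\pi\le\mu(2-\mu)\le1$. $\square$

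#### 4.1.2. Proof of Lemma 6

We use the following theorem, which goes back to Sparre Andersen and Spitzer; see [1, Theorem 1 and Corollary 3]. Let $(S_i)_{0\le i\le m}$ be a random walk with independent, identically and continuously distributed increments. The unordered lengths of the faces of its greatest convex minorant are distributed as the cycle lengths of a uniform permutation of $m$ elements. The unordered collection of faces is obtained, in law, by giving each face of length $k$ an independent increment distributed as $S_k$. The number of faces is distributed as a sum of independent Bernoulli variables with means $1,1/2,\dots,1/m$. Groeneboom and Pyke [10] used this type of representation for statistics of the Grenander estimator.

First let $N=1$ and, by reflection, let $u$ be nonincreasing. The $\pi$-masses of the $m+1$ intervals cut out by the sample can be represented as $E_i/S_{m+1}$, where the $E_i$ are independent standard exponential variables with partial sums $S_i$. The values $u_i=u(Y_{(i)})$ then satisfy $\sum_{i\le m}u_iE_i\le S_{m+1}$.

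Let $\bar E_i$ be the slope on $[i-1,i]$ of the convex minorant of $(S_i)_{0\le i\le m}$. Summation by parts gives $\sum u_i\bar E_i\le\sum u_iE_i$. Put $\phi(t)=t-1-\ln t$. By the inequality of arithmetic and geometric means,

$$M\le\Big(\frac{S_{m+1}}m\Big)^m\prod_{i=1}^m\bar E_i^{-1}\le\exp\Big(E_{m+1}+\sum_{i=1}^m\phi(\bar E_i)\Big).$$

Set $\tau=\lambda/(1-\lambda)$. Chernoff's bound gives $\mathbf P\{k\phi(S_k/k)\ge t\}\le2e^{-t}$, so $\mathbf Ee^{\lambda k\phi(S_k/k)}\le1+2\tau$ for every $k$. The quoted theorem yields

$$\mathbf EM^\lambda\le(1+\tau)\prod_{i=1}^m\Big(1+\frac{2\tau}i\Big)\le e^{\tau(3+2\ln m)}\le e^{5\tau\ln n}.$$

For general $N$, discard the intervals of zero mass. Let $p_r$ be the mass of the $r$th interval, and let $m_r$ be the number of observations in it. Optimizing the allocation of $\int u\pi$ among the intervals gives

$$M\le Q\prod_rM_r,\qquad Q=\prod_r\Big(\frac{m_r}{mp_r}\Big)^{m_r}\ge1.$$

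Here $M_r$ is the one-interval statistic for the conditional density on the $r$th interval, with $M_r=1$ if $m_r=0$. Given the counts, the $M_r$ are independent and satisfy the bound just proved. Finally,

$$\mathbf EQ^\lambda\le\mathbf EQ=\sum_{(m_r)}\frac{m!}{\prod_rm_r!}\prod_r\Big(\frac{m_r}m\Big)^{m_r}\le(m+1)^{N-1},$$

because each summand is a multinomial probability. $\square$

### 4.2. Proof of Lemma 2

Use (5) with $p=1/2$, so that $Z=e^{-J(x)}$ and $fg_*=Zq^2$. Let $\pi$ be obtained from $q$ by averaging over each of the $N$ cells of $[a,x]$. The densities $\pi$ and $f$ have the same null sets, and $\pi/g_*\ge\sigma$ on $\{f>0\}$. On $[a,x]$ we have $q=\sqrt{cf}/Z\ge\sigma c/Z$. Consequently,

$$D(\pi\|q)\le\int\frac{(\pi-q)^2}q\le\frac{V_N}{Z\sigma},\qquad\int\pi\ln\frac{\pi^2}{fg_*}=J(x)+2D(\pi\|q). \tag{13}$$

Put $m=n-2$. For $k\le m$, let $I_k$ be the convex hull of $[a,x]$ and $X_k$. The endpoints of the cells and the point $X_k$ cut $\mathbf R$ into $N+3$ intervals. For $g\in\mathcal U_{X_k}$, the ratio $g/\pi$ is monotone on each of the bounded intervals, in a direction determined by $X_k$ alone. Indeed, $\pi$ is constant on each cell, and on $I_k\setminus[a,x]$ the functions $g$ and $\pi$ vary in opposite directions. Assign the nondecreasing direction to the left half-line and the nonincreasing direction to the right one.

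Let $M_k$ be the statistic of Lemma 6 for this partition, the density $\pi$, and the points $(X_i)_{i\le m,\,i\ne k}$. Define

$$W=\frac1\sigma\Big(\max_{k\le m}M_k\Big)\prod_{i=1}^m\frac{\pi(X_i)}{g_*(X_i)}.$$

The function equal to $g_*/\pi$ on $[a,x]$ and to $1$ elsewhere is admissible in the definition of $M_k$. Hence $W\ge1$.

We claim that $\widehat\theta_n\in[x-\delta,x]$ as soon as the last two observations $y=X_{n-1}$ and $y'=X_n$ satisfy

$$y\in\Big[x-\delta,\,x-\frac\delta2\Big],\qquad\min_{i\le m}|y-X_i|\ge\frac\delta{8n},\qquad0<y'-y<\frac\delta{16e^2n^3W}. \tag{14}$$

Fix $k\le m$, and let $g\in\mathcal U_{X_k}$ attain $L_k$. Apply Lemma 5 with $I=I_k$, $\xi=y$, $v=g_*$, and $\bar v=\pi$. It provides $\tilde g\in\mathcal U_y$ such that

$$\prod_{i\le m,\,i\ne k}\frac{g(X_i)}{\tilde g(X_i)}\le M_k\prod_{i\le m,\,i\ne k}\frac{\pi(X_i)}{g_*(X_i)}\le W.$$

Mix $\tilde g$, with weight $1-2/n$, with the uniform densities on the closed intervals joining $y$ to $X_k$ and $y$ to $y'$, each with weight $1/n$. The mixture belongs to $\mathcal U_y$. Using (3), we obtain

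$$L_{n-1}\ge\frac{g(y)}{e^2n^2(y'-y)}\prod_{i\le m,\,i\ne k}\tilde g(X_i).$$

By (3) and (14), we also have $g(y')\le16n/\delta$. Thus

$$\frac{L_k}{L_{n-1}}\le\frac{16e^2n^3(y'-y)W}\delta<1.$$

So $\widehat\theta_n\in\{y,y'\}$, and the claim follows.

Given $X_1,\dots,X_m$, the values of $y$ allowed by (14) form a set of measure at least $\delta/4$. Also, $f\ge f(x)$ on $[x-\delta,x]$. Therefore

$$\mathbf P\{x-\delta\le\widehat\theta_n\le x\}\ge\frac{\delta^2f(x)^2}{64e^2n^3}\,\mathbf E_fW^{-1}. \tag{15}$$

Change the density of $X_1,\dots,X_m$ from $f$ to $\pi$. Jensen's inequality and (13) give

$$\ln\mathbf E_fW^{-1}\ge\ln\sigma-m\big(J(x)+2D(\pi\|q)\big)-\mathbf E_\pi\ln\max_kM_k.$$

Apply Lemma 6 with $\lambda=1/2$, conditionally on $X_k$. It yields

$$\mathbf E_\pi\ln\max_kM_k\le2\ln\sum_k\mathbf E_\pi M_k^{1/2}\le12(N+3)\ln n\le48N\ln n.$$

Since $64e^2n^3\le n^8$ for $n\ge4$, Lemma 2 follows from (13) and (15). $\square$

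### 4.3. Proof of Lemma 3

Put $x=\theta_{f_\nu}+\varepsilon_\nu$, and let $a,c,V$ be the quantities of Section 3 for $f_\nu$ and $p=1/2$. We omit their index $\nu$.

Since $f$ is unimodal with a unique maximum and $f_\nu\to f$ uniformly, both $\theta_{f_\nu}$ and $x$ tend to $\theta_f$. The inequalities $f_\nu(x)\le c\le f_\nu(\theta_{f_\nu})$ give $c\to f(\theta_f)$. The equality $f_\nu(a)=c$ then gives $a\to\theta_f$. In particular,

$$V\to0,\qquad J_{f_\nu}(x)\sim V. \tag{16}$$

Let $z=(\sqrt{f_\nu/c}-1)\mathbf 1_{[a,x]}$. Then $\|z\|_\infty\to0$, $\int z=0$, and $c\int z^2=V$. If $g\in\mathcal C$ and $\theta_g>x$, then $\int gz\le0$ by (4). The variational inequality for relative entropy gives

$$\begin{aligned}D(g\|f_\nu)&\ge-2\int gz-\ln\int f_\nu e^{-2z}\ge\int f_\nu(1-e^{-2z})\\&=c\int_a^x\big(2z+2z^2+O(|z|^3)\big)=(2+o(1))V.\end{aligned}$$

This holds uniformly in $g$. The same argument applies to the left of the mode, and the lemma follows. $\square$

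### 4.4. Proof of Lemma 4

By splitting the sequence and reflecting, we may assume that $H(f_\nu,\varepsilon_\nu)=J_{f_\nu}(x)$, with $x,a,c,V$ as in Section 4.3. Write $s=\sqrt{f_\nu}$, $r=\sqrt c$, and $\mu=(1-t)/t$. We shall flatten $s$ slightly beyond $x$ and add a low, narrow bump there.

For each fixed $\eta>0$, the number $\gamma=V/\eta^2$ satisfies

$$\gamma\to0,\qquad\frac{r-s(x+2\gamma)}\eta\to0.$$

Choose $\eta=\eta_\nu\to0$ so slowly that both limits still hold. Define $s_1$ to be $r$ on $[a,x+2\gamma]$ and $s$ outside $[a,x+3\gamma]$, and set

$$s_1(y)=s(y)+\big(r-s(x+2\gamma)\big)\frac{x+3\gamma-y}\gamma\qquad(x+2\gamma\le y\le x+3\gamma).$$

The function $s_1$ is continuous, and it is unimodal about every point of $[a,x+2\gamma]$. Moreover,

$$\int_{-\infty}^x(s-s_1)^2=V,\qquad\int_x^\infty(s-s_1)^2\le3\gamma\big(r-s(x+2\gamma)\big)^2=o(V).$$

Let $b$ be the tent function with centre $x+\gamma$ and half-width $\eta\gamma$, normalized by $\|b\|_2^2=\mu V$. Its height is $\sqrt{3\mu\eta/2}$, which tends to zero. Put $s_2=s_1+b$ and $\gamma_\nu=\gamma$. Let $g_\nu$ and $q_\nu$ be the densities proportional to $s_2^2$ and $((1-t)s+ts_2)^2$, respectively.

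Then $g_\nu\in\mathcal C$, $\theta_{g_\nu}=x+\gamma$, and $g_\nu\to f$ uniformly. The three densities $f_\nu,g_\nu,q_\nu$ are comparable as stated, and

$$\|s_2-s\|_2^2\sim(1+\mu)V=V/t. \tag{17}$$

We next compute $H(g_\nu,\gamma)$. For $\eta<1/2$, set

$$\psi=b-\Big(\frac2\gamma\int b\Big)\mathbf 1_{[x,\,x+\gamma/2]}.$$

Then $\int\psi=0$, $\int\psi s_2=\mu V$, and $\|\psi\|_2^2\le(1+4\eta)\mu V$. The negative part of $\psi$ lies to the left of its positive part. Hence $\int\psi v\le0$ for every $v\in L^2$ that is nonincreasing on $[x,\infty)$. The Cauchy–Schwarz inequality gives

$$d_x(s_2)^2\ge\frac{\mu V}{1+4\eta},$$

while comparison with $s_1$ gives $d_x(s_2)^2\le\mu V$. The mirror argument gives the same bounds for $d_{x+2\gamma}(s_2)^2$. Since $\|s_2\|_2\to1$, formula (8) yields

$$H(g_\nu,\gamma)\sim\mu V. \tag{18}$$

It remains to compute the divergences. Let $\varphi_0,\varphi_1$ be any two of the functions $s$, $s_2$, and $(1-t)s+ts_2$, and let $p_i=\varphi_i^2/\|\varphi_i\|_2^2$. The two functions agree outside $I=[a,x+3\gamma]$. The interval $I$ shrinks to $\theta_f$, and both functions tend uniformly on it to $\sqrt{f(\theta_f)}$. Put

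$$\ell=2\ln(\varphi_1/\varphi_0)\ \text{ on }I,\qquad\ell=0\ \text{ elsewhere},\qquad\Lambda(\tau)=\ln\int\varphi_0^2e^{\tau\ell}.$$

Then $\Lambda''(\tau)$ is the variance of $\ell$ under the density proportional to $\varphi_0^2e^{\tau\ell}$. The mass of $I$ under this density tends to zero. By the Cauchy–Schwarz inequality, the squared mean of $\ell$ is therefore negligible compared with its second moment. So, uniformly for $\tau\in[0,1]$,

$$\Lambda''(\tau)\sim f(\theta_f)\int\ell^2\sim4\|\varphi_1-\varphi_0\|_2^2.$$

It follows that

$$D(p_1\|p_0)=\Lambda'(1)-\Lambda(1)+\Lambda(0)=\int_0^1\tau\Lambda''(\tau)\,d\tau\sim2\|\varphi_1-\varphi_0\|_2^2.$$

With (17), this gives

$$D(g_\nu\|f_\nu)\sim\frac{2V}t,\qquad D(q_\nu\|f_\nu)\sim2tV,\qquad D(q_\nu\|g_\nu)\sim2(1-t)\mu V.$$

By (16) and (18), these are the three required relations. $\square$
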